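\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\adv}{\mathbf{Adv}}
\newcommand{\opt}{\mathbf{Opt}}
\newcommand{\tv}{\mathbf{TV}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\kl}[2]{\mathrm{kl}(#1\,\|\,#2)}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{h}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sB}{\mathsf{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Optimal Membership Inference Bounds for the $k$-th Most Exposed Record under Adaptive Composition of Sampled Gaussian Mechanisms}}
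\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membership inference attack tries to tell whether a given record was used to train a model. Mahloujifar, Sablayrolles, Cormode and Jha found the largest advantage that such an attack can have against one record under adaptive composition of sampled Gaussian mechanisms, such as DP-SGD. We show that only a limited number of records can be that exposed. Consider $T$ rounds in dimension $d$, with sampling rate $q$, clipping norm $r$ and noise $\sigma\ge r$. On every dataset, the advantage against the $k$-th most exposed record is at most
\[
\Big(\frac12+O\Big(\frac r\sigma\Big)\Big)\,\frac{qr\sqrt T}{\sqrt{\sigma^2+q(1-q)kr^2/d}},
\]
even if the adversary knows all other records. The earlier bound has the same order without the second term in the denominator, so the improvement is unbounded. Our bound is optimal up to an absolute constant for all $k,d,q,T$ for which it is below one, and the leading constant $1/2$ is sharp. In the limit of large noise we find the exact optimum for non-adaptive queries and, when $k$ is large, for adaptive queries. The two differ, although they coincide for a single record.
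\end{abstract}

\section{Introduction}

Models trained on personal data can reveal who contributed that data. The usual way to measure this is membership inference \cite{shokri,yeom}: an adversary sees the trained model and guesses whether a target record was in the training set. The usual provable defense is DP-SGD \cite{abadi}. In each round it samples a batch, sums the clipped gradients and adds Gaussian noise.

Mahloujifar et al.\ \cite{mscj} proved that the advantage of any adversary against this algorithm is at most the total variation distance between a Gaussian and an explicit mixture of Gaussians. Their bound is attained when the target's gradient is orthogonal to all the others. For this reason, no accountant that assigns the same guarantee to every record can report a smaller advantage.

In $d$ dimensions, however, at most $d$ records can be in that position. Any other record shares its direction with records that are themselves sampled at random, and the adversary does not see their sampling coins. It is tempting to add this sampling variance to $\sigma^2$. For an individual record that is wrong at every noise level, because sampling noise is discrete and can sometimes be decoded and removed (Proposition~\ref{prop:single}). This leads to our question.

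\begin{quote}
\begin{center}
\it How many records of one dataset can be as exposed as the worst case, and what is the optimal bound for all the others?
\end{center}
\end{quote}

\paragraph{Our contributions:} Let $\adv_{(1)}\ge\adv_{(2)}\ge\cdots$ be the optimal advantages against the records of a dataset, each measured in the game of \cite{mscj}. Their theorem concerns $\adv_{(1)}$. We bound the whole sequence in terms of
\begin{equation}\label{eq:xk}
x_k=\frac{qr\sqrt T}{\sqrt{\sigma^2+q(1-q)kr^2/d}}.
\end{equation}
\begin{itemize}
\item \textbf{A bound for every rank.} For every dataset and all adaptive sum queries, $\adv_{(k)}\le\frac12\sqrt{C}\,x_k$. The factor $C$ is explicit, depends only on $r/\sigma$, and tends to $1$ as $r/\sigma\to0$ (Theorem~\ref{thm:main}). We make no assumption on the loss or on the distribution of the data. A slightly weaker bound holds for arbitrary queries of sensitivity $r$ (Theorem~\ref{thm:general}).
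\item \textbf{Optimality.} For $\sigma\ge r$, the worst case of $\adv_{(k)}$ has order $\min\{1,x_k\}$. As $r/\sigma\to0$, it equals $2\Phi(x_k/2)-1+o(1)$ for non-adaptive queries (Theorem~\ref{thm:nonadaptive}). For large $k$, adaptive queries do strictly better and reach our upper bound with $C$ replaced by $1$ (Theorem~\ref{thm:adaptive}).
\item \textbf{Tightness on each instance.} The proof bounds the sum of the leave-one-out KL divergences by the leverage scores of the gradients. This bound is tight within a factor $1+O(r/\sigma)$ on every dataset and for every sequence of sum queries (Proposition~\ref{prop:instance}).
\end{itemize}

For $\sigma\ge r$, the bound of \cite{mscj} has order $\min\{1,qr\sqrt T/\sigma\}$. We therefore improve on it for all but $O\big(d\sigma^2/(q(1-q)r^2)\big)$ records whenever $qr\sqrt T\le\sigma$. This number does not grow with the size of the dataset.

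\section{Background}

\subsection{Divergences and standard inequalities}

Logarithms are natural and $\Phi$ is the standard normal distribution function. We write $\MI$ for mutual information, $\Ent$ for differential entropy, and $\kl\beta\alpha$ for the KL divergence between Bernoulli distributions. Put
\[
G(x)=2\Phi(x/2)-1=\tv(\cN(0,1),\cN(x,1)),\qquad
V(K)=\max\{\beta-\alpha:\kl\beta\alpha\le K\}.
\]
Both functions are concave and nondecreasing on $[0,\infty)$.

\paragraph{Sharp Pinsker inequality.} By data processing, $\tv(P,Q)\le V(\KL PQ)$. Moreover $V(K)\le\sqrt{K/2}$, and the ratio tends to $1$ as $K\to0$ \cite{fht}.

\paragraph{Variational formula.} If $dQ_f\propto e^f\,dQ$, then
\begin{equation}\label{eq:dv}
\KL PQ-\big(\E_Pf-\log\E_Qe^f\big)=\KL P{Q_f}\ge0 .
\end{equation}

\paragraph{Bennett and Bernstein.} If $X$ is centered and $|X|\le1$, then $\log\E e^{cX}\le\Var(X)(e^{|c|}-1-|c|)$. In particular,
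\begin{equation}\label{eq:bennett}
\log\E e^{cX}\le\tfrac12c^2\Var(X)\,(1+|c|/2)\qquad\text{for }|c|\le1 .
\end{equation}
If $W$ is a sum of independent centered variables, each either Gaussian or bounded in absolute value by $b<3$, then
\begin{equation}\label{eq:bernstein}
\log\E e^{W}\le\frac{\Var W}{2(1-b/3)} .
\end{equation}

\paragraph{Mean central limit theorem.} A sum of independent centered variables $X_j$ with total variance $s^2$ is within Wasserstein-1 distance $\sum_j\E|X_j|^3/s^2$ of $\cN(0,s^2)$ \cite{goldstein}. Applying this to the bounded terms, the variable $W$ in \eqref{eq:bernstein} is within distance $b$ of $\cN(0,\Var W)$.

\subsection{DP-SGD and the sampled Gaussian mechanism}

Fix $q\in(0,1)$ and $r,\sigma>0$. In round $t=1,\dots,T$, each record enters the batch $S_t$ independently with probability $q$, and the mechanism publishes
\[
y_t=\phi_t(S_t)+\cN(0,\sigma^2I_d).
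\]
The query $\phi_t$ may depend measurably on $y_1,\dots,y_{t-1}$. It has sensitivity $r$: adding a record to the batch moves its value by at most $r$ in Euclidean norm. A \emph{sum query} has the form $\phi_t(S)=\sum_{z\in S}g_t(z)$ with $\|g_t(z)\|\le r$. DP-SGD uses sum queries, with $g_t(z)$ the clipped gradient. Throughout,
\[
\mu=r/\sigma,\qquad v=q(1-q),\qquad u=vk\mu^2/d,\qquad\text{so that}\qquad x_k^2=\frac{Tq^2\mu^2}{1+u}.
\]
In proofs we rescale to $\sigma=1$ and $r=\mu$.

\subsection{Membership inference bounds}

\paragraph{Worst-case records.} Theorem~6 of \cite{mscj} bounds the advantage by
\[
\sB=\tv\Big(\cN(0,1)^{\otimes T},\ \big((1-q)\cN(0,1)+q\cN(\mu,1)\big)^{\otimes T}\Big).
\]
The same pair governs the whole trade-off curve \cite{drs,zdw}. Later work treats replacement of a record \cite{lebeda}, adaptively chosen parameters \cite{tran,regehr}, and closed forms for other samplers \cite{ertan}. These guarantees do not depend on $d$ or on the rank of the record.

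\paragraph{Typical records.} Individual and per-instance accounting \cite{wang,fz,thudi} gives better guarantees to records with favorable gradients, and has to be evaluated on the dataset at hand. Leverage scores appear in \cite{wang}, for linear regression. The idea that the other records act as noise, with leakage governed by the ratio of dimension to sample size, goes back at least to \cite{sankararaman}; see also \cite{azize}. Leemann et al.\ \cite{leemann} apply it to SGD. These three works use i.i.d.\ data unknown to the adversary, together with Gaussian approximations. Our bounds hold at finite size, on every dataset, against an adversary who knows the data.

\paragraph{Stability.} We control the average leave-one-out KL divergence. Feldman and Steinke \cite{fs} introduced this quantity and showed that it composes adaptively. The result closest to ours in spirit is due to Blanc \cite{blanc}, who showed that subsampling alone gives a similar stability for queries with a finite range. His bound is proportional to the size of the range, which is exponential in $d$ for a quantized gradient. Ours is linear in $d$.

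\section{Membership inference against many records}

\subsection{Security game}

Let $D=\{z_1,\dots,z_n\}$. For each $i$ we play the game of \cite{mscj} with target $z_i$.
\begin{enumerate}
\item The adversary is given $D$, the index $i$ and the description of the mechanism.
\item The challenger tosses a fair coin, runs the mechanism on $D$ or on $D\setminus\{z_i\}$ accordingly, and reveals $(y_1,\dots,y_T)$.
\item The adversary guesses the coin.
\end{enumerate}
Let $P$ and $P_{-i}$ be the two laws of the transcript. The best advantage, defined as twice the success probability minus one, is $\adv_i=\tv(P,P_{-i})$. Revealing only the trained model cannot increase it.

We write $\adv_{(k)}$ for the $k$-th largest of these numbers. Let $\opt_k$ be the supremum of $\adv_{(k)}$ over all datasets with at least $k$ records and all adaptive sum queries, for given $q,r,\sigma,d,T$. Let $\opt_k^{\rm na}$ be the supremum over sum queries fixed in advance. Giving $k\le d$ records orthogonal vectors of norm $r$ shows that $\opt_k=\opt_k^{\rm na}=\sB$ for $k\le d$.

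\subsection{Reduction to one round}

\begin{lemma}\label{lem:reduce}
Let $U\subseteq[n]$ have $k$ elements and suppose that $\frac1k\sum_{i\in U}\KL P{P_{-i}}\le K$. Choose any attack against each record in $U$, and let $\alpha$ and $\beta$ be the mean false and true positive rates. Then $\kl\beta\alpha\le K$. In particular, $\frac1k\sum_{i\in U}\adv_i\le V(K)$.
\end{lemma}
\begin{proof}
Data processing gives $\kl{\beta_i}{\alpha_i}\le\KL P{P_{-i}}$ for each $i$, and $\mathrm{kl}$ is jointly convex. For the last claim, choose attacks with $\beta_i-\alpha_i=\adv_i$.
\end{proof}

By the chain rule,
\begin{equation}\label{eq:chain}
\sum_{i\in U}\KL P{P_{-i}}=\E_P\sum_{t=1}^T\ \sum_{i\in U}\KL{P(y_t\mid y_{<t})}{P_{-i}(y_t\mid y_{<t})}.
\end{equation}
The history has the same law $P$ for every $i$. Given the history, the query is fixed and the sampling coins are fresh. So it suffices to bound the inner sum for one fixed query.

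\section{Membership Inference Bounds for the $k$-th Most Exposed Record}

Our upper bounds are Theorems~\ref{thm:general} and~\ref{thm:main}. Both proofs have two steps. We first bound the total information that one output carries about the individual \emph{sampling coins}. We then convert information about a coin into a divergence for \emph{membership}.

The conversion uses the divergence $\tv_a(P_1,P_0)=\frac12\int|p_1-ap_0|$ of \cite{mscj}. For distributions $P_0,P_1$ with positive densities, set
\[
\Theta(a)=\tv_a(P_1,P_0)-\frac{|1-a|}2,\qquad
\rho(\epsilon)=\frac{\Theta(e^\epsilon)}{1-q+qe^\epsilon}.
\]
Thus $\Theta(a)=\int(p_1-ap_0)_+$ for $a\ge1$, and $\Theta(a)=\int(ap_0-p_1)_+$ for $a\le1$.

\begin{lemma}\label{lem:rep}
Let $B$ be Bernoulli$(q)$ and $Y\sim P_B$, so that $Y$ has law $P_q=(1-q)P_0+qP_1$. Then
\[
\KL{P_q}{P_0}=q^2\int_\R e^\epsilon\rho(\epsilon)\,d\epsilon,\qquad
\MI(B;Y)=v\int_\R\rho(\epsilon)\,d\epsilon .
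\]
\end{lemma}
\begin{proof}
Let $f$ be convex and twice continuously differentiable with $f(1)=0$. Taylor's formula at $1$ and Tonelli's theorem give $\E_{P_0}f(p_1/p_0)=\int_0^\infty f''(a)\Theta(a)\,da$. Write $w=1-q+qa$. The divergence corresponds to $f=w\log w$, with $f''=q^2/w$. The mutual information equals $q\KL{P_1}{P_0}-\KL{P_q}{P_0}$. It corresponds to $f=qa\log a-w\log w$, with $f''=v/(aw)$. Substitute $a=e^\epsilon$.
\end{proof}

\subsection{Warm up: Arbitrary queries}

Here the first step is simply the capacity bound for a Gaussian channel.

\begin{theorem}[Arbitrary queries]\label{thm:general}
For all adaptive queries of sensitivity $r$, every dataset and every set $U$ of $k$ records,
\[
\frac1k\sum_{i\in U}\KL P{P_{-i}}\le K:=\frac34\,Tq^2\mu^2\,\frac{\log(1+u)}{u}\,
\exp\Big(\tfrac32\mu^2+\mu\sqrt{2\log(1+u)}\Big).
\]
Consequently $\adv_{(k)}\le\sqrt{K/2}$, which is $x_k\,u^{o(1)}$ as $u\to\infty$ with $\mu$ fixed.
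\end{theorem}
\begin{proof}
Consider one round. By joint convexity of KL we may fix the coins of the records outside $U$. The output is then $Y=\phi(B)+N$, where $B=(B_i)_{i\in U}$ are the remaining coins and $N\sim\cN(0,I_d)$. The Efron--Stein inequality gives $\tr\mathrm{Cov}(\phi(B))\le kv\mu^2=du$. The coins are independent, and a Gaussian maximizes entropy for a given second moment, so
\[
\sum_{i\in U}\MI(B_i;Y)\le\MI(B;Y)\le\frac d2\log(1+u).
\]

Fix $i$ and let $P_b$ be the law of $Y$ given $B_i=b$. These two laws are mixtures, with the same weights, of unit Gaussians whose centers are paired at distance at most $\mu$. Joint convexity and the monotonicity of $\tv_a$ for Gaussians \cite[Lemma~4]{mscj} give $\Theta(a)\le\E(R-a)_+$ for $a\ge1$. Here $R=e^{\mu Z-\mu^2/2}$ and $Z\sim\cN(0,1)$.

Put $s=\sqrt{2\log(1+u)}$ and $\epsilon_0=\frac32\mu^2+\mu s$. Tilting the law of $Z$ by $R^2$ and using $1-e^{-x}\le x$,
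\[
\int_{\epsilon_0}^\infty e^\epsilon\rho(\epsilon)\,d\epsilon
\le\tfrac12\E(R-e^{\epsilon_0})_+^2
=\tfrac12e^{\mu^2}\E\big(1-e^{-\mu(Z-s)}\big)_+^2
\le\tfrac12e^{\mu^2}\mu^2\,\E(Z-s)_+^2
\le\frac{\mu^2e^{\mu^2}}{4(1+u)}.
\]
The last step uses $\E(Z-s)_+^2\le\frac12e^{-s^2/2}$. By Lemma~\ref{lem:rep},
\[
\KL{P_q}{P_0}\le\frac{q^2}{v}e^{\epsilon_0}\,\MI(B_i;Y)+\frac{q^2\mu^2e^{\mu^2}}{4(1+u)}.
\]
Average over $i$, use $d/k=v\mu^2/u$ and $1/(1+u)\le\log(1+u)/u$, and apply \eqref{eq:chain}. The last claim is Lemma~\ref{lem:reduce} for the $k$ most exposed records.
\end{proof}

\subsection{Sum queries}

For sums we can remove both factors that grow with $u$ and obtain the right constant.

\paragraph{Notation.} Let $L=\log(1+\mu^2)$ and
\[
C(\mu)=\big(1+\sqrt{2L}+L\big)\,e^{\mu+\mu^2}.
\]
For $\mu\le1$ we have $C(\mu)=1+O(\mu)$. Given $U\subseteq[n]$, the \emph{cumulative leverage} of $i\in U$ is
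\[
H_i=\E_P\sum_{t=1}^Tg_t(z_i)^\top\Big(\sigma^2I_d+v\sum_{j\in U}g_t(z_j)g_t(z_j)^\top\Big)^{-1}g_t(z_i).
\]

\begin{theorem}[Sum queries]\label{thm:main}
For all adaptive sum queries, every dataset and every set $U$ of $k$ records,
\begin{equation}\label{eq:main}
\frac1k\sum_{i\in U}\KL P{P_{-i}}\ \le\ C(\mu)\,\frac{q^2}{2k}\sum_{i\in U}H_i\ \le\ C(\mu)\,\frac{x_k^2}2 .
\end{equation}
Consequently, for every $k\le n$,
\[
\adv_{(k)}\le\frac1k\sum_{j\le k}\adv_{(j)}\le\min\Big\{\sB,\ V\big(C(\mu)x_k^2/2\big)\Big\}\le\frac12\sqrt{C(\mu)}\;x_k .
\]
\end{theorem}

In the next two lemmas, $g_1,\dots,g_k\in\R^d$ have norm at most $\mu$, the $B_i$ are independent Bernoulli$(q)$ variables, $N\sim\cN(0,I_d)$ is independent of them, and
\[
Y=N+\sum_iB_ig_i,\qquad Y_{-i}=Y-B_ig_i,\qquad \Sigma=v\sum_ig_ig_i^\top .
\]

\begin{lemma}\label{lem:info}
$\displaystyle\sum_{i=1}^k\MI(B_i;Y)\le\frac12\big(1+\sqrt{2L}+L\big)\tr\big(\Sigma(I_d+\Sigma)^{-1}\big).$
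\end{lemma}

The capacity bound would give $\frac12\log\det(I_d+\Sigma)$. We write the total information as the area under a decreasing curve that ends at the sum we want, as in the area theorem of coding theory \cite{akb}. A \emph{lower} bound on the early part of the curve then accounts for almost all of the area, which forces the endpoint to be small.

\begin{proof}
\emph{The curve.} Let $\xi_j=B_j-q$ and $F(A)=\Ent(N+\sum_{j\in A}\xi_jg_j)$ for $A\subseteq[k]$. For $i\notin A$,
\begin{equation}\label{eq:increment}
F(A\cup\{i\})-F(A)=\MI\Big(B_i;\ N+\xi_ig_i+\sum_{j\in A}\xi_jg_j\Big).
\end{equation}
This is nonincreasing in $A$, because enlarging $A$ adds independent noise. Let $A_\theta$ contain each index independently with probability $\theta$, and let
\[
J(\theta)=\frac{d}{d\theta}\E F(A_\theta)=\sum_i\E\big[F(A_\theta\cup\{i\})-F(A_\theta\setminus\{i\})\big].
\]
Then $J$ is nonincreasing and $J(1)=\sum_i\MI(B_i;Y)$. Since $Y$ has covariance $I_d+\Sigma$,
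\begin{equation}\label{eq:area}
\int_0^1J(\theta)\,d\theta=\Ent(Y)-\Ent(N)\le\tfrac12\log\det(I_d+\Sigma).
\end{equation}

\emph{A lower bound on the curve.} Fix $\theta$ and let $M=((1+\mu^2)I_d+\theta\Sigma)^{-1}$. We claim that
\begin{equation}\label{eq:curve}
J(\theta)\ge\tfrac12\tr(\Sigma M).
\end{equation}
Put $a_i=Mg_i$ and $m_{ij}=g_i^\top Mg_j$. Then $|m_{ij}|\le1$, and the identity $a_i^\top M^{-1}a_i=m_{ii}$ reads
\begin{equation}\label{eq:rows}
\theta v\sum_jm_{ij}^2=m_{ii}-(1+\mu^2)\|a_i\|^2 .
\end{equation}
Let $W_i=N+\xi_ig_i+\sum_{j\ne i}\mathbf 1\{j\in A_\theta\}\xi_jg_j$. By \eqref{eq:increment} and the independence of $B_i$ and $A_\theta$, the $i$-th term of $J(\theta)$ is $\MI(B_i;W_i\mid A_\theta)\ge\MI(B_i;W_i)$.

The coefficient of $g_j$ in $W_i$ is centered and bounded by $1$. Its variance is $\theta v$ for $j\ne i$ and $v\le\frac14$ for $j=i$. So \eqref{eq:bennett} and \eqref{eq:rows} give, for $|x|\le1$,
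\[
\log\E e^{x\langle a_i,W_i\rangle}\le\frac{x^2}2b_i,\qquad
b_i:=m_{ii}-\mu^2\|a_i\|^2+\frac{\theta v}2\sum_j|m_{ij}|^3+\frac38m_{ii}^2 .
\]
Apply \eqref{eq:dv} to the law of $W_i$ given $\xi_i=x$ and the marginal law of $W_i$, with $f=x\langle a_i,\cdot\rangle$. Averaging over $x$,
\[
\MI(B_i;W_i)\ge\E\big[\xi_i\langle a_i,W_i\rangle\big]-\frac v2b_i=v\,m_{ii}-\frac v2b_i .
\]
Since $M$ is positive definite, $|m_{ij}|\le(m_{ii}+m_{jj})/2$. By symmetry and \eqref{eq:rows},
\[
\theta v\sum_{i,j}|m_{ij}|^3\le\sum_im_{ii}\cdot\theta v\sum_jm_{ij}^2\le\sum_im_{ii}^2 .
\]
Also $m_{ii}^2=\langle g_i,a_i\rangle^2\le\mu^2\|a_i\|^2$. As $\frac12+\frac38\le1$, we obtain $\sum_ib_i\le\sum_im_{ii}$. Hence $J(\theta)\ge\frac v2\sum_im_{ii}$, which is \eqref{eq:curve}.

\emph{The endpoint.} Let $\theta_0\in(0,1)$ and $\tau=\theta_0/(1+\mu^2)$. Integrating \eqref{eq:curve} gives $\int_0^{\theta_0}J\ge\frac12\log\det(I_d+\tau\Sigma)$. With \eqref{eq:area} and monotonicity,
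\[
(1-\theta_0)J(1)\le\int_{\theta_0}^1J\le\frac12\sum_{\lambda}\log\frac{1+\lambda}{1+\tau\lambda}
\le\frac12\log\frac1\tau\ \sum_\lambda\frac{\lambda}{1+\lambda},
\]
where $\lambda$ runs over the eigenvalues of $\Sigma$. The last step is $1-p+p\tau\ge\tau^p$ with $p=\lambda/(1+\lambda)$. Take $\theta_0=1/(1+s)$ with $s=\sqrt{2L}$. Since $(1+s)\log(1+s)\le s+s^2/2$,
\[
\frac{\log(1/\tau)}{1-\theta_0}=\frac{1+s}{s}\big(\log(1+s)+L\big)\le1+\frac s2+L+\frac Ls=1+\sqrt{2L}+L.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:convert}
For each $i$, $\displaystyle\ \KL Y{Y_{-i}}\le\frac{q^2}{v}\,e^{\mu+\mu^2}\,\MI(B_i;Y).$
\end{lemma}
\begin{proof}
We may assume $g=g_i\ne0$. Let $p_0$ be the density of $Y_{-i}$, let $p_1=p_0(\cdot-g)$, and let $\ell=\log(p_1/p_0)$. Because $p_0$ is a mixture of unit Gaussians, $\log p_0(y)+\|y\|^2/2$ is convex. Therefore
\[
\ell(y+g)-\ell(y)=2\log p_0(y)-\log p_0(y+g)-\log p_0(y-g)\le\mu^2 .
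\]
For $\epsilon\ge0$, with expectations over $y\sim p_0$, it follows that
\[
\Theta(e^{\epsilon+\mu^2})=\E\big(1-e^{\epsilon+\mu^2-\ell(y+g)}\big)_+
\le\E\big(1-e^{\epsilon-\ell(y)}\big)_+
\le e^{-\epsilon}\,\E\big(e^{\ell(y)}-e^\epsilon\big)_+=e^{-\epsilon}\Theta(e^\epsilon).
\]
The denominator of $\rho$ is increasing, so
\begin{equation}\label{eq:decay}
\rho(\epsilon+\mu^2)\le e^{-\epsilon}\rho(\epsilon)\qquad(\epsilon\ge0).
\end{equation}
Since $\rho\le1$ on $[0,\infty)$, this implies that $\rho$ decays faster than every exponential.

Let $X$ have density proportional to $\rho$ on $[0,\infty)$, and let $S=(X-\mu^2)_+$. Multiply \eqref{eq:decay} by $\epsilon e^\epsilon$ and integrate to get $\E[Se^S]\le\E X\le\E S+\mu^2$. The function $(w-1)\log w$ is convex, so $\bar w=\E e^S\ge1$ satisfies
\[
(\log\bar w)^2\le(\bar w-1)\log\bar w\le\E[S(e^S-1)]\le\mu^2 .
\]
Thus $\E e^X\le e^{\mu^2}\bar w\le e^{\mu^2+\mu}$, that is, $\int_0^\infty e^\epsilon\rho\le e^{\mu+\mu^2}\int_0^\infty\rho$. The same inequality is trivial on $(-\infty,0]$. Lemma~\ref{lem:rep} completes the proof.
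\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a round and a history. The records outside $U$ add the same independent noise under both hypotheses, so deleting them cannot decrease the divergences in \eqref{eq:chain}. Let $g_i=g_t(z_i)$ and $h_i=g_i^\top(I_d+\Sigma)^{-1}g_i$ for $i\in U$. Then $v\sum_ih_i=\tr(\Sigma(I_d+\Sigma)^{-1})$. By Lemmas~\ref{lem:info} and~\ref{lem:convert},
\[
\sum_{i\in U}\KL Y{Y_{-i}}\le C(\mu)\frac{q^2}2\sum_{i\in U}h_i .
\]
Summing over rounds gives the first inequality in \eqref{eq:main}.

For the second, $\tr\Sigma\le du$ and $\lambda/(1+\lambda)$ is concave and increasing. So $v\sum_ih_i\le du/(1+u)$, that is, $\frac1k\sum_ih_i\le\mu^2/(1+u)$. Finally, apply Lemma~\ref{lem:reduce} to the $k$ most exposed records. The term $\sB$ in the minimum is the theorem of \cite{mscj}.
\end{proof}

When the data are random, no record has to be set aside.

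\begin{corollary}\label{cor:iid}
Let $z_1,\dots,z_n$ be i.i.d.\ from any distribution and known to the adversary. For adaptive sum queries, the advantage in deciding whether $z_n$ was used is at most $\frac12\sqrt{C(\mu)}\,x_n$. If $z_n$ is replaced by a fresh sample rather than removed, the advantage is at most twice this.
\end{corollary}
\begin{proof}
By exchangeability, $\E\,\adv_n=\E\frac1n\sum_i\adv_i$. Apply Theorem~\ref{thm:main} with $k=n$. For replacement, use the triangle inequality through $P_{-n}$.
\end{proof}

\begin{remark}
The middle term of \eqref{eq:main} depends only on the effective dimension $\tr(\Sigma(I_d+\Sigma)^{-1})$ of the gradients in each round, so it can be small even when $d$ is huge. Also, the proof works round by round. If $q$, $r$ and $\sigma$ are chosen from past outputs, the right side of \eqref{eq:main} becomes the expectation under $P$ of the sum of its one-round values.
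\end{remark}

\subsection{Optimality}

The first inequality in \eqref{eq:main} is nearly an equality on every instance.

\begin{proposition}\label{prop:instance}
Take $U=[n]$. For all adaptive sum queries and every $i$,
\[
\KL P{P_{-i}}\ge\frac{q^2H_i}{2(1+q\mu^2/3)} .
\]
\end{proposition}
\begin{proof}
In one round, let $a=(I_d+\Sigma)^{-1}g_i$, $h_i=\langle a,g_i\rangle$, $c=q/(1+q\mu^2/3)$ and $f(y)=c\langle a,y-\E Y_{-i}\rangle$. Then $\E f(Y)=cqh_i$. The variable $f(Y_{-i})$ is a centered Gaussian plus independent centered terms bounded by $c\mu^2$. Its variance is at most $c^2a^\top(I_d+\Sigma)a=c^2h_i$. Since $1-c\mu^2/3=c/q$, inequality \eqref{eq:bernstein} gives $\log\E e^{f(Y_{-i})}\le cqh_i/2$. By \eqref{eq:dv}, $\KL Y{Y_{-i}}\ge cqh_i/2$. Now use the chain rule.
\end{proof}

The matching upper bound holds only after summing over records. For a single record, small leverage gives no improvement over $\sB$ at all.

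\begin{proposition}\label{prop:single}
For all $q,\mu,T$ and $\gamma>0$, there are a dimension, a dataset and a fixed sum query such that $H_1\le\gamma$ (with $U=[n]$) and $\adv_1\ge\sB-\gamma$.
\end{proposition}

We next turn to the advantage itself. For non-adaptive queries and large noise, the answer is the Gaussian formula with the sampling variance added to $\sigma^2$.

\begin{theorem}[All ranks]\label{thm:nonadaptive}
Let $\mu\le1$. For all $k,d,q,T$,
\[
\tfrac1{11}\min\{1,x_k\}\le\opt_k^{\rm na}\le\opt_k\le\min\{1,\,2.4\,x_k\},
\qquad
\big|\opt_k^{\rm na}-G(x_k)\big|=O(\mu^{1/4}),
\]
where the implied constant is absolute.
\end{theorem}

Adaptive queries can stop spending dimensions on a record as soon as its test is decided. This is enough to reach every pair of error rates allowed by Lemma~\ref{lem:reduce} and \eqref{eq:main}, up to the factor $C(\mu)$.

\begin{theorem}[Sharp constant]\label{thm:adaptive}
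Fix $q,\mu,d$ and let $k,T\to\infty$ with $x_k\to x\in(0,\infty)$. Let $0<\alpha<\beta<1$ satisfy $\kl\beta\alpha<x^2/2$, and let $\gamma>0$. For all large $k$, there are a dataset and adaptive sum queries such that each of $k$ records admits an attack with false positive rate at most $\alpha+\gamma$ and true positive rate at least $\beta-\gamma$. Consequently,
\[
V(x^2/2)\le\liminf\opt_k\le\limsup\opt_k\le V\big(C(\mu)x^2/2\big).
\]
\end{theorem}

The proofs of these three results are in the appendices. Letting $\mu\to0$, the adaptive optimum for large $k$ is exactly $V(x^2/2)$, while the non-adaptive optimum is $G(x)$. As $x\to0$ these behave like $x/2$ and $x/\sqrt{2\pi}$. So the constant $\frac12$ in Theorem~\ref{thm:main} cannot be lowered, and adaptivity gains a factor $\sqrt{\pi/2}$ in this limit. For $k\le d$ it gains nothing.

\subsection{Numerical example}

Take $q=0.01$, $T=10^4$, $\sigma=2r$ and $d=20$. The central limit approximation of \cite{bu} gives $\sB\approx G\big(q\sqrt{T(e^{\mu^2}-1)}\big)\approx0.21$. Since $C(1/2)<4.01$, Theorem~\ref{thm:main} gives the following bounds on every dataset.
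\begin{center}
\begin{tabular}{lccc}
\toprule
$k$ & $10^5$ & $10^6$ & $10^7$\\
\midrule
Mean advantage against the $k$ most exposed records, at most & $0.137$ & $0.045$ & $0.015$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

We extended the optimal membership inference bound for sampled Gaussian mechanisms from the most exposed record to the record of any rank $k$. The sampling of the other records acts as additional noise of variance $q(1-q)kr^2/d$, even for worst-case data, adaptive queries and a fully informed adversary.

The gain requires this variance to exceed $\sigma^2$, so it concerns large batches or gradients of low effective dimension. Several questions remain. We have not determined the optimal dependence on $r/\sigma$ when $\sigma\ll r$, or the optimal factor in place of $u^{o(1)}$ for queries that are not sums. When the two variances are comparable, we know the adaptive optimum only up to a constant factor.

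\appendix

\section{Proof of Proposition~\ref{prop:single}}

Let $R$ be a large even integer, let $m=R^2/4$, and use the basis $e_0,\dots,e_m$ of $\R^{m+1}$. In every round the target has vector $\mu e_0$. The other records are $n'$ copies of each of
\[
\mu e_1,\ \dots,\ \mu e_m,\qquad w=R^{-1/2}e_0+\frac\mu R\sum_{j=1}^me_j .
\]
We have $\|w\|^2=1/R+\mu^2/4\le\mu^2$ for large $R$. These vectors span $\R^{m+1}$, so for fixed $R$ we have $H_1\to0$ as $n'\to\infty$. We give an attack whose performance does not depend on $n'$.

Consider one round, with output coordinates $y^{(j)}$ and noise coordinates $N_j$. Let $K$ be the number of sampled copies of $w$. Let $B$ indicate that the target is present and sampled. The copies of $\mu e_j$ change $y^{(j)}$ by a multiple of $\mu$, so
\[
\frac1m\sum_{j=1}^me^{2\pi\mathrm i\,y^{(j)}/\mu}=e^{2\pi\mathrm iK/R}\,\zeta,\qquad
\zeta=\frac1m\sum_{j=1}^me^{2\pi\mathrm iN_j/\mu}.
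\]
Here $\E\zeta=e^{-2\pi^2/\mu^2}>0$ and $\E|\zeta-\E\zeta|^2\le4/R^2$. Hence $\varepsilon=\frac R{2\pi}\arg\zeta$ is bounded in probability as $R\to\infty$. It is independent of $(B,N_0)$.

The adversary learns $K+\varepsilon$ modulo $R$, and can therefore compute
\[
y^{(0)}-R^{-1/2}(K+\varepsilon)=\mu B+N_0-R^{-1/2}\varepsilon\pmod{\sqrt R}.
\]
Take the representative in $(-\sqrt R/2,\sqrt R/2]$. Under either hypothesis, its total variation distance from $\mu B+N_0$ is at most
\[
\E\min\{1,R^{-1/2}|\varepsilon|\}+\Pr\big[|\mu B+N_0|\ge\sqrt R/2\big],
\]
which tends to $0$. The $T$ rounds are independent, and the two laws of $T$ copies of $\mu B+N_0$ are the pair that defines $\sB$. Choose $R$ large and then $n'$ large. \qed

\section{Proof of Theorem~\ref{thm:nonadaptive}}

The bound $\opt_k\le2.4\,x_k$ follows from Theorem~\ref{thm:main}, since $C(\mu)\le C(1)<22$.

\paragraph{Lower bounds.} Split $k$ records into at most $d$ groups of size at most $k/d+1$. In every round, give the records of group $j$ the vector $\mu e_j$. For a target in group $j$, the attack sums coordinate $j$ over all rounds. Call this sum $Z_1$ when the target is present and $Z_0$ when it is absent. In law, $Z_1=Z_0+X$ with $X=\mu\,\mathrm{Bin}(T,q)$ independent of $Z_0$. Put $\Delta=\E X=\mu qT$ and $s^2=\Var Z_1$. Then
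\[
T\le s^2\le T(1+u)(1+\mu^2/4),\qquad
\frac\Delta s\ge\frac{x_k}{\sqrt{1+\mu^2/4}},\qquad
\E X^2\le\Delta(\Delta+\mu).
\]
Let $\omega=1/(2\max\{s,\Delta\})$. Then $|\E e^{\mathrm i\omega Z_0}|\ge1-\omega^2s^2/2\ge7/8$. Since $\mu\le1\le s$,
\[
|\E e^{\mathrm i\omega X}-1|\ge\omega\Delta-\tfrac12\omega^2\E X^2\ge\tfrac12\omega\Delta=\tfrac14\min\{1,\Delta/s\}.
\]
Therefore
\[
\tv(Z_1,Z_0)\ge\tfrac12|\E e^{\mathrm i\omega Z_1}-\E e^{\mathrm i\omega Z_0}|\ge\tfrac7{64}\min\{1,\Delta/s\}\ge\tfrac1{11}\min\{1,x_k\}.
\]

Next, the binomial part of each $Z_b$ is within Wasserstein distance $\mu$ of the Gaussian with the same mean and variance. Adding the noise $\cN(0,T)$ turns this into total variation distance at most $\mu/\sqrt{2\pi T}$. The variances of $Z_0$ and $Z_1$ have ratio $1-O(\mu^2)$. So $\tv(Z_1,Z_0)\ge G(\Delta/s)-O(\mu)$. By concavity of $G$, this is at least $G(x_k)-O(\mu)$.

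\paragraph{Upper bound for non-adaptive queries.} Let $U$ be the $k$ most exposed records. The other records add independent noise to the whole transcript, so we may delete them.

Fix $i\in U$. Let $W$ be the sum over rounds of the functions $f$ from the proof of Proposition~\ref{prop:instance}, with the same $c$. Let $s_i^2$ be the variance of $W$ under $P_{-i}$, let $\Lambda=\log\E_{P_{-i}}e^W$, and let $dQ_i=e^{W-\Lambda}dP_{-i}$. The rounds are independent, so that proof and \eqref{eq:bernstein} give
\[
\E_PW=cqH_i,\qquad s_i^2\le c^2H_i,\qquad \Lambda\le\frac{s_i^2}2\Big(1+\frac{q\mu^2}3\Big)\le\frac{cqH_i}2 .
\]
By \eqref{eq:dv}, $\KL P{Q_i}\le\KL P{P_{-i}}-cqH_i/2$. Theorem~\ref{thm:main} then gives
\[
\frac1k\sum_{i\in U}\KL P{Q_i}\le\Big(C(\mu)-\frac cq\Big)\frac{x_k^2}2=O(\mu x_k^2).
\]
By Pinsker's and Jensen's inequalities, the mean of $\tv(P,Q_i)$ is $O(\sqrt\mu\,x_k)$.

The function $w\mapsto(1-e^w)_+$ is nonincreasing and $1$-Lipschitz. Under $P_{-i}$, the variable $W$ is within Wasserstein distance $\mu^2$ of $s_iZ$, where $Z\sim\cN(0,1)$. Since $\E(1-e^{s_iZ-s_i^2/2})_+=G(s_i)$,
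\[
\tv(Q_i,P_{-i})=\E_{P_{-i}}(1-e^{W-\Lambda})_+\le G(s_i)+\mu^2+\mu^2s_i^2/6 .
\]
The mean of $s_i^2$ is at most $x_k^2$, by the second inequality in \eqref{eq:main}. The triangle inequality and concavity of $G$ now yield
\[
\adv_{(k)}\le G(x_k)+O\big(\sqrt\mu\,x_k+\mu^2+\mu^2x_k^2\big).
\]
If $x_k\le\mu^{-1/4}$, the error is $O(\mu^{1/4})$. Otherwise $1-G(x_k)=O(1/x_k)=O(\mu^{1/4})$, and the bound $\adv_{(k)}\le1$ suffices. \qed

\section{Proof of Theorem~\ref{thm:adaptive}}

The queries run a sequential test \cite{wald} on one group of records after another.

\paragraph{One group.} Suppose that $m$ records have value $\mu$ in some coordinate and all other records have value $0$ there. Put $s^2=1+\mu^2vm$ and $\eta=\mu^2q^2/s^2$. From each output $y$ in that coordinate, form
\[
X=\frac{\mu q}{s^2}\Big(y-\mu q\big(m-\tfrac12\big)\Big).
\]
With the whole group present, $X$ has mean $\eta/2$ and variance $\eta$. With one member removed, it has mean $-\eta/2$ and variance $(1+o(1))\eta$ as $m\to\infty$. In both cases $\E X^4=O(\eta^2)$, and $\eta\to0$.

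Let $W_t$ be the sum of these i.i.d.\ increments over $t$ rounds. Let $\tau$ be the first time that $W_t$ leaves the interval
\[
\Big(\log\frac{1-\beta}{1-\alpha},\ \log\frac\beta\alpha\Big).
\]
The attack answers ``member'' if the walk leaves at the top.

By Donsker's theorem for triangular arrays, $W_{\lfloor t/\eta\rfloor}$ converges to a Brownian motion with drift $+\frac12$ or $-\frac12$, respectively. The side of exit is an almost surely continuous functional of the limit. Optional stopping for the martingales $e^{\mp W}$ of the limit shows that it exits at the top with probability $\beta$ or $\alpha$, respectively. So the true and false positive rates tend to $\beta$ and $\alpha$.

Now let the whole group be present. The walk is nondegenerate, so $\E\tau<\infty$. Wald's identity gives $\eta\E\tau/2=\E W_\tau$. The overshoot is at most $|X_\tau|$, and
\[
\E X_\tau^4\le\E\sum_{t\le\tau}X_t^4=O(\eta)\cdot\eta\E\tau .
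\]
Thus $\eta\E\tau\le O(1)+O\big((\eta\cdot\eta\E\tau)^{1/4}\big)$. It follows that $\eta\E\tau$ is bounded and that the mean overshoot tends to $0$. Hence $\E W_\tau\to\kl\beta\alpha$. Since $\eta m\to q^2/v$,
\[
\frac{\E\tau}m\longrightarrow\frac{2v}{q^2}\,\kl\beta\alpha<\frac{vx^2}{q^2}.
\]
Fix $m$ so large that $\E\tau/m<vx^2/q^2$ and both rates are within $\gamma/2$ of their limits.

\paragraph{Many groups.} Assign $\lceil k/(dm)\rceil$ disjoint groups of $m$ records to each of the $d$ coordinates. This gives at least $k$ records. In each coordinate $j$, the groups become active one at a time. The query maps members of the active group to $\mu e_j$ and inactive records to $0$. When a test stops, the next group becomes active. This is a valid adaptive sum query.

The durations of the tests in one coordinate are i.i.d. Removing a record changes the law of only one of them, which stays finite almost surely. By the law of large numbers, under either hypothesis their total is $(1+o(1))\frac kd\cdot\frac{\E\tau}m$ in probability. On the other hand, $x_k\to x$ means that $T=(1+o(1))\frac kd\cdot\frac{vx^2}{q^2}$. So each record's test ends within $T$ rounds with probability tending to $1$, uniformly over records. This proves the first claim.

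\paragraph{The limits.} Let $(\alpha,\beta)$ attain $V(x^2/2)$. Moving this pair slightly towards $(\frac12,\frac12)$ makes it interior and, by convexity, makes $\kl\beta\alpha<x^2/2$. The first claim then gives $\liminf\opt_k\ge V(x^2/2)$. The bound on $\limsup\opt_k$ follows from Theorem~\ref{thm:main} and the continuity of the concave function $V$ on $(0,\infty)$. \qed

\end{document}
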